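# Batch Normalization Orthogonalizes Deep Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization keeps the samples of a batch from collapsing onto one another in deep random networks. Daneshmand, Joudaki and Bach proved that it makes them nearly orthogonal in linear networks, assuming a lower bound on the smallest singular value of every layer. They conjectured a similar result for nonlinear activations. We prove this for sigmoidal activations such as tanh, with normalization applied after the activation, and we assume nothing about the hidden layers. For batch size $n$, a width $d$ above a constant multiple of $n$ suffices. From any linearly independent input, the expected divergence of the Gram matrix from the identity falls exponentially to order $n^2/d$ and stays there at all later depths. This order is optimal. It follows that arbitrarily deep networks retain a number of directions linear in their width, and that their pre-activations are close to isotropic Gaussian. The proof rests on a maximal correlation inequality that survives the coupling of samples by normalization.

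## 1 Introduction

Deep random networks tend to map different inputs to nearly collinear representations. Batch normalization (Ioffe and Szegedy, 2015) counteracts this. For linear networks of width $d$ and batch size $n$, Daneshmand et al. (2021) bound the *orthogonality gap* $V_\ell$ of layer $\ell$ by

$$\mathbb E V_{\ell+1}\le 2\left(1-\tfrac23\sigma\right)^{\ell}+\frac{3n}{\sigma\sqrt d}.\tag{1}$$

Here $\sigma\le n^{-1/2}$ is an assumed lower bound on the smallest singular value of every hidden representation, scaled to unit Frobenius norm. They conjecture that a similar result holds with nonlinear activations. *Does batch normalization orthogonalize a nonlinear network of finite width, however deep it is?*

The answer determines whether infinite-width descriptions apply to deep networks. Each finite layer adds sampling noise, which may accumulate or carry the batch toward a degenerate state. Existing analyses of Gaussian weights exclude this by assumption. A nonlinearity adds a second difficulty: the eigenvalues of the Gram matrix no longer evolve on their own.

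We therefore follow how well each sample can be predicted from the others. For Gaussian variables, Gebelein's inequality says that an activation cannot improve this prediction. Normalization reweights the Gaussian law by a factor that depends on the entire batch. We show that the inequality still holds under this weight, with a strict gain (Sec. 3.1). The gain expels the network from degenerate states (Sec. 4.1) and then contracts it toward orthogonality (Sec. 4.2). Our **main contributions** are:

- **Correlation bound.** At infinite width, a normalized sigmoidal layer never increases the correlation between a sample and the span of the others.
- **Orthogonalization without hidden assumptions.** For every $n\ge2$, the expected gap falls to $O(d^{-1/2}+n/d)$. The rate and constants depend only on the activation.
- **Optimal width.** The expected divergence from orthogonality settles at $\Theta(n^2/d)$, so width linear in the batch size is enough.
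- **Gaussianity and ergodicity.** The pre-activations are nearly isotropic Gaussian, and the Gram matrices are geometrically ergodic at a rate independent of the width.

## 2 Related Work

**Batch normalization at finite width.** The closest work is Daneshmand et al. (2021), described above. Daneshmand et al. (2020) prove a rank bound $\Omega(\sqrt d)$ for linear residual networks under technical assumptions. Joudaki et al. (2023a) treat nonlinear networks, assuming that the chain of representations is geometrically ergodic. Meterez et al. (2024) avoid such assumptions for linear networks with orthogonal weights and $n=d$.

**Infinite width and fixed depth.** Yang et al. (2019) develop the mean-field theory of batch normalization. Agarwal et al. (2021) and Joudaki et al. (2023b) use Hermite expansions to show that activations improve conditioning when samples are normalized separately. We use the same expansion for our strict gain. Fan and Wang (2020) study Gram spectra at linear width and fixed depth, without batch normalization.

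**Probabilistic tools.** Our correlation bound is a weighted form of the Gaussian maximal correlation inequality (Gebelein, 1941; Rényi, 1959). We prove it by a Schur-test argument and the theorem of Anderson (1955). Controlling an inverse through distances between columns and subspaces is standard in random matrix theory (Tao and Vu, 2010). Lemma 3 is an elementary variant of the small-ball bounds of Rudelson and Vershynin (2015).

## 3 Setup

**Network.** Let $H_0\in\mathbb R^{d\times n}$ have $n\ge2$ linearly independent columns, one per sample, with $\|H_0\|_F^2=dn$. Set

$$H_{\ell+1}=\mathrm{BN}\big(\phi(W_\ell H_\ell)\big),\qquad G_\ell=\tfrac1dH_\ell^\top H_\ell .$$

The $d\times d$ matrices $W_\ell$ have independent $\mathcal N(0,1/d)$ entries, and BN rescales each row to norm $\sqrt n$. As in Daneshmand et al. (2021), no mean is subtracted. Taking $\phi$ to be the identity gives their model up to scale.

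**Assumption 1 (Sigmoidal activation).** *The function $\phi$ is odd, bounded, continuously differentiable and concave on $[0,\infty)$. Moreover, $\phi'(t)\ge e^{-A(1+t^2)}$ for some $A$.*

Examples are tanh, erf, arctan and softsign, with any fixed gain. Multiplying $\phi$ by a positive constant has no effect, so we take $\phi'(0)=1$ and put $B=\sup\phi$. Then

$$\phi(1)\min(|t|,1)\le|\phi(t)|\le\min(|t|,B).\tag{2}$$

**Gram chain.** The matrices $G_\ell$ have trace $n$ and form a Markov chain. Given a state $G$, let

$$g\sim\mathcal N(0,G),\qquad Y=\phi(g),\qquad s=\|Y\|^2/n,\qquad x=Y/\sqrt s .$$

The next state $G'$ is the average of $d$ independent copies of $xx^\top$. It is almost surely positive definite, because $Y$ has a density and $d\ge n$. We index copies by $i$ and samples by $a,b$. A prime marks a quantity computed from $G'$.

**Distance from orthogonality.** If $G$ has eigenvalues $\lambda_j$, define

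$$J(G)=\operatorname{tr}G^{-1}-n=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j},\qquad V(G)=\frac{\|G-I\|_F}{n}.$$

The quantity $V$ is the gap in (1). The divergence $J$ is twice the sum of the two KL divergences between $\mathcal N(0,G)$ and $\mathcal N(0,I)$. Unlike $V$, it blows up at singular matrices.

**Conventions.** Positive constants $C,c,K,\alpha$ depend only on $\phi$ unless stated otherwise, and may change between lines. The variable $Z$ is standard normal, and $\log_+=\max(\log,0)$.

### 3.1 Correlation bound

For a sample $a$, put

$$v_a=G_{aa},\qquad r_a=\frac1{(G^{-1})_{aa}}=\operatorname{Var}(g_a\mid g_{-a}),\qquad \eta_a=\frac{r_a}{v_a},\qquad \rho_a=\sqrt{1-\eta_a}.$$

Thus $\rho_a$ is the maximal correlation between $g_a$ and the remaining coordinates $g_{-a}$. For $\varepsilon\in[0,1]$, let $w=1/(s+\varepsilon)$, which exceeds $w_0=1/(B^2+1)$. Define

$$\bar v_a=\mathbb E[wY_a^2],\qquad \bar r_a=\inf_h\mathbb E\big[w\,(Y_a-h(g_{-a}))^2\big],$$

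where the infimum runs over measurable functions. We measure nonlinearity by

$$\nu(v)=w_0\min_t\mathbb E\big(\phi(\sqrt vZ)-tZ\big)^2\in(0,1).$$

This function is continuous and tends to $w_0B^2(1-2/\pi)$ as $v\to\infty$. It is therefore bounded below when $v$ is bounded away from zero.

**Proposition 1 (Correlation bound under normalization).** *For every state $G$, sample $a$ and $\varepsilon\in[0,1]$,*

$$\bar r_a\ge\eta_a\bar v_a+\nu(v_a)\,\eta_a(1-\eta_a).\tag{3}$$

Appendix A gives the proof.

**Example.** At infinite width, the next state is $\bar G=\mathbb E[xx^\top]$. For $\varepsilon=0$ we have $v_a(\bar G)=\bar v_a$ and $r_a(\bar G)\ge\bar r_a$, since linear combinations of the other $Y_b$ are among the functions $h$. Hence $\rho_a(\bar G)\le\rho_a(G)$, strictly unless $\rho_a(G)=0$.

## 4 Orthogonality from Batch Normalization

The analysis has a global part and a local part. The global part shows that samples with small norms or near linear dependencies recover. The local part finds the level at which contraction balances sampling noise.

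### 4.1 Escape from degenerate batches

**Definition 1.** For constants $v_0,\beta\in(0,1)$ and $\Lambda>1$ fixed in Appendix B, let

$$\psi_a=\log\frac{\max(v_a,v_0)}{r_a},\qquad \Psi(G)=\sum_a\Big[(\psi_a-1)_++\beta v_a\mathbf 1\{v_a>\Lambda\}\Big].$$

Put $\mathcal S=\{\Psi=0\}$ and $U=e^{\Psi}\mathbf 1\{\Psi>0\}$.

On $\mathcal S$, every sample satisfies $v_0/e\le r_a\le v_a\le\Lambda$ and $\eta_a\ge1/e$.

**Proposition 2 (Global drift).** *If $d\ge Kn$, then for every state $G$,*

$$\mathbb P\big(\Psi(G')\le(\Psi(G)-\alpha)_+\big)\ge1-e^{-cd},\qquad \mathbb E\,U(G')\le(1-\alpha)U(G)+e^{-cd}.$$

See Appendix B.

### 4.2 Contraction toward orthogonality

Correlations and unequal norms are measured by

$$P(G)=\sum_a\rho_a^2,\qquad D(G)=\frac1n\sum_{a,b}\log^2\frac{v_a}{v_b}.$$

Both are at most $Cn$ on $\mathcal S$.

**Proposition 3 (Local drift).** *If $d\ge Kn$ and $G\in\mathcal S$, then*

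$$\mathbb E\big[P(G')\mathbf 1_{G'\in\mathcal S}\big]\le(1-\alpha)P(G)+Cn^2/d,$$

$$\mathbb E\big[D(G')\mathbf 1_{G'\in\mathcal S}\big]\le(1-\alpha)D(G)+CP(G)+Cn/d.$$

See Appendix C.

### 4.3 Orthogonality at every depth

**Theorem 1.** *Under Assumption 1, there are $K,\alpha>0$ depending only on $\phi$ with the following property. Let $n\ge2$, $d\ge Kn$, $\kappa=1/\lambda_{\min}(G_0)$ and $\ell_0=\Psi(G_0)/\alpha$. Then $\ell_0\le n(2+\log\kappa)/\alpha$, and for every $\ell\ge1$,*

$$\frac{n(n-1)}{2d}\le\mathbb EJ(G_\ell)\le\frac{Kn^2}{d}+Kn\,e^{-\alpha(\ell-\ell_0)}.$$

*Proof.* Let $\mathcal V=(A_1P+D)\mathbf 1_{\mathcal S}+A_2nU$. Choose $A_1$ large enough to absorb the term $CP$ in Proposition 3. The first summand of $\mathcal V$ is always at most $Cn$, while $U\ge1$ outside $\mathcal S$. For large $A_2$, Propositions 2 and 3 therefore give

$$\mathbb E\,\mathcal V(G')\le(1-\alpha)\mathcal V(G)+Cn^2/d\qquad\text{for every }G.\tag{4}$$

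Next, $J\le C\mathcal V$. Outside $\mathcal S$, this follows from $1/r_a\le e^{\psi_a}/v_0\le eU/v_0$. On $\mathcal S$, the identity $\sum_bv_b=n$ gives

$$J=\sum_a\frac{\rho_a^2}{r_a}+\frac1n\sum_{a,b}\Big(\cosh\log\frac{v_a}{v_b}-1\Big)\le C(P+D).$$

Since $\mathcal V(G_0)\le Cne^{\Psi(G_0)}$, iterating (4) proves the upper bound. The bound on $\ell_0$ follows from $\psi_a\le\log(1+v_a)+\log\kappa\le v_a+\log\kappa$.

For the lower bound, the Cauchy–Binet formula gives $\mathbb E\det G'=\det\bar G\prod_{j=0}^{n-1}(1-j/d)$. Also $\det\bar G\le1$, because $\operatorname{tr}\bar G=n$. By $J\ge-\log\det$ and Jensen's inequality, $\mathbb EJ(G')\ge n(n-1)/(2d)$. ∎

**Corollary 1 (Orthogonality, rank and Gaussianity).** *In Theorem 1, let $\ell\ge\ell_0$ and $\delta_\ell=n/d+e^{-\alpha(\ell-\ell_0)/2}$. Then:*

1. *$\mathbb EV(G_\ell)\le C(d^{-1/2}+\delta_\ell)$.*
2. *The expected number of eigenvalues of $G_\ell$ outside $[1/2,2]$ is at most $Cn\delta_\ell$.*
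3. *If $\Gamma\in\mathbb R^{d\times n}$ has independent standard normal entries, the 2-Wasserstein distance satisfies $\frac1{dn}\mathcal W_2^2(W_\ell H_\ell,\Gamma)\le C\delta_\ell$.*

Part 1 is the nonlinear counterpart of (1), with $d^{-1/2}+n/d$ in place of $n/(\sigma\sqrt d)$. In part 2, take $n$ to be a small constant multiple of $d$. The network then retains $\Omega(d)$ directions of comparable size at every large depth.

**Corollary 2 (Geometric ergodicity).** *If $d\ge Kn$, the chain has a unique invariant law $\pi$ on positive definite states, and the mean of $\pi$ is $I$. There are $C_n$ and $q_n<1$, depending only on $\phi$ and $n$, such that*

$$d_{\rm TV}\big(\operatorname{law}(G_\ell),\pi\big)\le C_n\,d\,e^{\Psi(G_0)}q_n^\ell .$$

The delay $\ell_0$ vanishes when $G_0\in\mathcal S$. At somewhat larger width, this set is reached quickly.

**Proposition 4 (Entry time).** *If $d\ge Kn^{3/2}$, the chain enters $\mathcal S$ within $\ell_1=C(1+\log\kappa)\log n$ layers, with probability at least $1-\ell_1e^{-cd/\sqrt n}$.*

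These three statements are proved in Appendix D.

## 5 Discussion and Conclusion

Batch normalization orthogonalizes sigmoidal networks at finite width and unbounded depth. The remaining divergence has the same order as the sampling error of a single layer. Nondegeneracy and ergodicity, which earlier analyses assumed, follow from one drift inequality.

The result has *limitations*. The proof uses an odd activation, normalization after the activation, and no mean subtraction. It does not cover ReLU or normalization placed before the activation. The constants are not optimized, and they deteriorate as $\phi$ approaches a linear function. Finally, the theorem describes networks at initialization and makes no claim about training.

## Overview of the appendix

Appendix A proves the correlation bound. Appendices B and C prove the global and local drift bounds. Appendix D proves the consequences of Theorem 1.

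When a sample $a$ is fixed, we may drop its index. We write $X=g_a$, $y=g_{-a}$ and $M=\mathbb E[X\mid y]$. Then $X=M+\sqrt r\,\xi$, with $\xi$ standard normal and independent of $y$. Let $L_a\subset\mathbb R^d$ be the span of the columns $(Y_{ib})_i$ with $b\ne a$. Then

$$r_a'=\frac1d\min_{z\in L_a}\sum_i\frac{(Y_{ia}-z_i)^2}{s_i}.\tag{5}$$

## A Proof of the correlation bound

We may assume $\varepsilon>0$. Indeed, as $\varepsilon\downarrow0$, the quantity $\bar v$ increases to its value at zero, while $\bar r$ stays below its value at zero. We may also assume $\rho>0$, since otherwise symmetry gives $\bar r=\bar v$.

Call a bounded positive weight $u(t,y)$ *admissible* if:

- for each $y$, it is even in $t$ and nonincreasing in $|t|$;
- for each $t$, the function $m\mapsto\mathbb E[u(t,y)\mid M=m]$ is even and nonincreasing in $|m|$.

Write $\bar v(u)$ and $\bar r(u)$ for $\bar v$ and $\bar r$ with weight $u(X,y)$ in place of $w$.

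We use one elementary fact. If $N$ is Gaussian with mean $\mu$, and $f$ is bounded, even and nonincreasing in $|t|$, then

$$\mu\,\mathbb E[(N-\mu)f(N)]\le0.\tag{6}$$

To see this, pair the values $\mu+t$ and $\mu-t$.

**Step 1: admissible weights satisfy $\bar r(u)\ge\eta\bar v(u)$.** Put $F(t)=\phi(t)/t$, a bounded even function. Given $y$ and $|X|$, the mean of $\operatorname{sign}(XM)$ is $\vartheta=\tanh(|XM|/r)\ge0$. By Cauchy–Schwarz,

$$\mathbb E[u\phi(X)\mid y]^2=\mathbb E\big[uF(X)|X|\vartheta\mid y\big]^2\le\mathbb E\big[uF(X)^2|X|\vartheta\mid y\big]\;\mathbb E\big[u|X|\vartheta\mid y\big].$$

The last factor equals $\operatorname{sign}(M)\,\mathbb E[uX\mid y]$. By (6), it is at most $|M|\,\mathbb E[u\mid y]$. The best predictor $h$ is the weighted conditional mean, so

$$\bar v(u)-\bar r(u)=\mathbb E\,\frac{\mathbb E[u\phi(X)\mid y]^2}{\mathbb E[u\mid y]}\le\mathbb E\big[uF(X)^2XM\big].$$

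Given $M$, the vector $y$ is independent of $X$. Given $X$, the variable $M$ is Gaussian with mean $\rho^2X$. The second admissibility condition and (6) thus give $\mathbb E[uXM\mid X]\le\rho^2X^2\,\mathbb E[u\mid X]$. Hence $\bar v(u)-\bar r(u)\le\rho^2\bar v(u)$.

**Step 2: the weight $w-w_0$ is admissible.** The first condition is clear. For the second, write

$$w=\int_0^\infty e^{-\lambda\varepsilon}\prod_be^{-\lambda\phi(g_b)^2/n}\,d\lambda.$$

Each factor is a mixture of indicators of symmetric intervals. For fixed $X$, the weight $w$ is therefore a positive mixture of indicators of symmetric boxes in $y$.

Decompose $y=Mk+y^\perp$, where $k$ is a fixed vector and $y^\perp$ is a centered Gaussian vector independent of $M$. Anderson's theorem says that $\mathbb P(mk+y^\perp\in Q)$ is even and nonincreasing in $|m|$ for every symmetric convex set $Q$. This gives the second condition for $w$. Subtracting a constant preserves it.

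**Step 3: the strict gain.** Expand $\phi(\sqrt vZ)$ in orthonormal Hermite polynomials, with coefficients $a_j$. Only odd $j$ occur. Mehler's formula gives

$$\bar r(1)-\eta\bar v(1)=\sum_ja_j^2(\rho^2-\rho^{2j})\ge\eta(1-\eta)\sum_{j\ge3}a_j^2 .$$

Finally, $\bar v$ is linear in the weight, and $\bar r(w)\ge\bar r(w-w_0)+w_0\bar r(1)$. Together these prove (3). ∎

## B Proof of the global drift

### B.1 Gain at infinite width

Put $\bar\psi_a=\log(\max(\bar v_a,v_0)/\bar r_a)\ge0$ and $\tau=\mathbb E[\varepsilon/(s+\varepsilon)]$. Note that $\sum_a\bar v_a\le n$.

**Lemma 1.** *There are $v_0,\alpha_0,\varepsilon_0\in(0,1)$ such that, for $0<\varepsilon\le\varepsilon_0$:*

*(a) $\bar\psi_a\le\psi_a-\alpha_0\min(\psi_a,1)/(1+\bar v_a)$.*

*(b) If $v_a\le v_0$, then $\bar\psi_a\le\psi_a+\bar v_a/v_0-\log\dfrac{\tau}{2(\varepsilon+1/n)}$.*

*(c) If more than half of the samples have $v_a>v_0$, then $\tau\le C\sqrt\varepsilon$.*

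*Proof.* We first treat a sample of small norm. Fix $t_0\in(0,1)$. On $\{|X|\le t_0\}$,

$$w\ge u(y):=\big((\|Y_{-a}\|^2+t_0^2)/n+\varepsilon\big)^{-1}.$$

Let $z=t_0/(2\sqrt v)$. If $|M|\le t_0/2$ and $|\xi|\le z$, then $|X|\le t_0$. Since $\phi'\ge\phi'(t_0)$ on $[-t_0,t_0]$,

$$\bar r\ge r\,\phi'(t_0)^2\;\mathbb E\big[\xi^2\mathbf 1_{|\xi|\le z}\big]\;\mathbb E\big[u\,\mathbf 1_{|M|\le t_0/2}\big].$$

As in Step 2 of Appendix A, $\mathbb E[u\mid M]$ is nonincreasing in $|M|$. Two nonincreasing functions of $|M|$ are positively correlated, so the last factor is at least $\mathbb Eu\cdot\mathbb P(|Z|\le z)$. Thus, for any $\chi<1$, all small enough $t_0$ admit a $v_1\in(0,1)$ such that

$$\bar r\ge\chi r\,\mathbb E\frac1{s+\varepsilon+t_0^2/n}\qquad\text{whenever }v\le v_1.\tag{7}$$

The ratio $\mathbb E\phi(\sqrt vZ)^2/v$ is nonincreasing and less than one. Samples with $v_b\ge1/2$ carry at least half of the trace. Hence $\mathbb Es\le s_*$ for a constant $s_*<1$. Choose $\chi\ge1/2$ close to one and $t_0,\varepsilon_0$ small. Jensen's inequality in (7) then gives $\bar r\ge e^{c}r$ for $v\le v_1$. Fix $v_0<\min\{v_1,\,w_0\mathbb E\phi(\sqrt{v_1}Z)^2\}$.

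(a) If $\bar v\le v_0$, then $v\le v_1$, and $\bar\psi\le\psi-c$. Otherwise, (3) gives

$$\psi-\bar\psi\ge\log_+\frac{v_0}{v}+\log\Big(1+\frac{\nu(v)(1-\eta)}{\bar v}\Big)\ge\log_+\frac{v_0}{v}+\frac{\nu(v)\min(1,\log(1/\eta))}{2(1+\bar v)}.$$

If $v<v_0/e$, the first term exceeds one. If not, $\nu(v)\ge c$, and we use $\psi=\log_+(v_0/v)+\log(1/\eta)$.

(b) The expectation in (7) is at least $\tau/(\varepsilon+1/n)$, because $t/(s+t)$ increases in $t$. Also $\log_+(\bar v/v_0)\le\bar v/v_0$.

(c) If $s\le t$, then at least half of the samples with $v_b>v_0$ have $Y_b^2\le4t$. By (2) and Markov's inequality, this has probability at most $C\sqrt t$. Now use $\tau=\int_0^\infty\mathbb P(s\le t)\,\varepsilon(t+\varepsilon)^{-2}dt$. ∎

Set $\beta=\alpha_0/288$. Decrease $\varepsilon_0$ and choose $n_0\ge24$ so that the bound in (c) is at most $\beta v_0$ and

$$\log\frac{\beta v_0}{2(\varepsilon_0+1/n_0)}\ge4+\frac4{v_0}.\tag{8}$$

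Call $G$ *regular* if $n\le n_0$ or if at least half of its samples have $\psi_a\le2$. Every state in $\mathcal S$ is regular.

**Lemma 2.** *There is a constant $K_1$ such that, for every regular $G$, every $a$ and every $\varepsilon\in[0,1]$,*

$$\mathbb E\exp(x_a^2/K_1)\le2,\qquad \mathbb E[x_a^2-wY_a^2]\le K_1\sqrt\varepsilon .$$

*In particular, $\bar v_a\le K_1$. If $n>n_0$, then also $\mathbb P(\|Y_{-a}\|^2\le tn)\le(Ct)^{n/6}$ for all $t>0$.*

*Proof.* Suppose $n>n_0$. At least $n/3$ samples $b\neq a$ have $r_b\ge v_0e^{-2}$. Reveal them in turn. Each has conditional variance at least $r_b$, so (2) bounds the conditional mean of $e^{-Y_b^2/t}$ by $C\sqrt t$. Markov's inequality gives the last claim.

It follows that $\mathbb Es^{-2}\le C$. Since $x_a^2\le\min(n,B^2/s)$, it also follows that $\mathbb P(x_a^2>t)\le e^{-t/6}$ for $t\ge C$. Finally, $x_a^2-wY_a^2\le B^2\varepsilon/s^2$.

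If $n\le n_0$, then $x_a^2\le n_0$ and $\mathbb E[x_a^2-wY_a^2]\le n_0\tau$. Some $v_b\ge1$, so $\mathbb P(s\le t)\le C\sqrt t$ and $\tau\le C\sqrt\varepsilon$. ∎

### B.2 Loss at finite width

Let $Z_a=\log_+(r_a/r_a')$, and let $N_a(T)$ count the rows with $|g_{ia}|\le T$.

**Lemma 3.** *For every state, every integer $2n\le k\le d$ and all $T,t>0$,*

$$\mathbb P\big(N_a(T)\ge k,\ \ Z_a>C+5\log(d/k)+2AT^2+2t\big)\le e^{-tk/2}.$$

*Consequently, $\mathbb E\exp(2\sum_aZ_a)\le e^{Cn}$ when $d\ge Kn$.*

*Proof.* Condition on the columns other than $a$. Fix a set $I$ of $k$ rows, and put $m=k-n\ge k/2$. Choose an $m\times k$ matrix $O$ with orthonormal rows that annihilates the restriction of $L_a$ to $I$. By Cauchy–Binet, some $m\times m$ minor of $O$ has absolute value at least $2^{-k/2}$.

Condition also on the $n$ coordinates of $I$ outside this minor. On $\{|g_{ia}|\le T\text{ for all }i\in I\}$, the other $m$ variables $Y_{ia}$ have joint density at most $(\sqrt{2\pi r}\,\phi'(T))^{-m}$. A ball of radius $R\sqrt m$ in $\mathbb R^m$ has volume at most $(\sqrt{2\pi e}R)^m$. For $u\le1/4$, the probability that this event holds together with

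$$\|O(Y_{ia})_{i\in I}\|^2\le u^2\phi'(T)^2rm$$

is therefore at most $2^{k/2}(\sqrt e\,u)^m\le(4u)^{k/2}$.

Take a union bound over the at most $(ed/k)^k$ sets $I$, with $4u=(k/(ed))^2e^{-t}$. By (5) and $s_i\le B^2$, outside an event of probability $e^{-tk/2}$ the condition $N_a(T)\ge k$ forces $r'\ge u^2\phi'(T)^2rk/(2B^2d)$. Assumption 1 gives the first claim.

Now take $k=\lceil d/2\rceil$ and $T=\sqrt{v_at}$. Then $\mathbb P(N_a(T)<k)\le2^de^{-td/4}$. Hence $\mathbb P(Z_a>C(1+v_a)t)\le2e^{-td/8}$ for $t\ge8$. The weights $p_a=(1+v_a)/(2n)$ sum to one. By convexity, for $d\ge Kn$,

$$\mathbb E e^{2\sum_aZ_a}\le\sum_ap_a\,\mathbb E e^{4nZ_a/(1+v_a)}\le e^{Cn}.\qquad∎$$

**Lemma 4.** *Fix $\varepsilon\in(0,1]$ and $\delta,\Lambda>0$, and let constants depend on them. If $d\ge Kn$ and $v_a\le\Lambda$, then $r_a'\ge e^{-\delta}\bar r_a$ with probability at least $1-e^{-cd}$.*

*Proof.* Let $h=\mathbb E[wY_a\mid y]/\mathbb E[w\mid y]$ and $\zeta=Y_a-h$. Then $\mathbb E[w\zeta\mid y]=0$ and $\mathbb E[w\zeta^2]=\bar r$. Since $\phi$ is 1-Lipschitz and $w_0\le w\le1/\varepsilon$, we have $|\zeta|\le\sqrt r(|\xi|+C)$. Also $\bar r\ge\eta w_0\mathbb E\phi(\sqrt vZ)^2\ge cr$, by (3) and $v\le\Lambda$.

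Let $\Pi$ be the orthogonal projection onto the span of $L_a$ and $(h_i)_i$. It has rank at most $n$ and depends only on the columns other than $a$. Expanding the square in (5), with $1/s_i\ge w_i\ge w_0$, gives

$$r'\ge\frac1d\sum_iw_i\zeta_i^2-\frac{\|\Pi(w_i\zeta_i)_i\|^2}{w_0d}.$$

Fix $\delta'>0$. By Bernstein's inequality, the first term is at least $(1-\delta')\bar r$ except with probability $e^{-cd}$. Given the other columns, the $w_i\zeta_i$ are independent, centered and $C\sqrt r$-subgaussian. A $\tfrac12$-net of the unit sphere in the range of $\Pi$ shows that the second term exceeds $\delta'\bar r$ with probability at most $5^ne^{-cd}$. Take $\delta'$ small and $K$ large. ∎

### B.3 Proof of Proposition 2

**Step 1: constants.** Put $\alpha_1=\alpha_0/(1+K_1)$ and $\delta=\min(\beta,\alpha_1/6)$. Fix $\varepsilon\in(0,\varepsilon_0]$ with $K_1\sqrt\varepsilon\le\delta v_0/2$. Choose $\gamma\le1/4$ with $32A\gamma^2\le\beta/4$.

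Apply Lemma 3 with $k=\lceil\gamma d\rceil$, $T=4\gamma\sqrt{v_a}$ and $t=1$. Since $\mathbb P(|Z|\le4\gamma)\ge2\gamma$, we get $Z_a\le C_\gamma+\beta v_a/4$ except with probability $e^{-cd}$. Fix $\Lambda\ge\max(1/\beta,\,K_1+1,\,4C_\gamma/\beta)$. The constant $K$ is chosen last.

**Step 2: a typical layer.** Let $\Delta_a=v_a'-\frac1d\sum_iw_iY_{ia}^2\ge0$. Then $\frac1n\sum_a\Delta_a=\frac1d\sum_i\varepsilon/(s_i+\varepsilon)$. Lemmas 2–4 and the inequalities of Hoeffding and Bernstein give an event $\mathcal E$ of probability at least $1-e^{-cd}$ on which:

- if $v_a\le\Lambda$, then $r_a'\ge e^{-\delta}\bar r_a$ and $v_a'\le\bar v_a+\delta v_0+\Delta_a$;
- if $v_a>\Lambda$, then $Z_a\le\beta v_a/2$;
- $\sum_a\Delta_a\le n(\tau+\delta v_0)$;
- if $G$ is regular, then $\Delta_a\le\delta v_0$ and $v_a'\le\Lambda$ for all $a$.

Consequently, on $\mathcal E$,

$$\psi_a'\le\begin{cases}\bar\psi_a+2\delta+\Delta_a/v_0,&v_a\le\Lambda,\\ \psi_a+\beta v_a/2+\log_+(v_a'/\Lambda),&v_a>\Lambda.\end{cases}\tag{9}$$

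**Step 3: regular states.** If $v_a\le\Lambda$, then (9) and Lemma 1(a) give $\psi_a'\le\psi_a-\alpha_1\min(\psi_a,1)+\alpha_1/2$. The $a$-th summand of $\Psi$ therefore drops by $\alpha_1/2$ or ends at zero. If $v_a>\Lambda$, it drops by at least $\beta v_a/2\ge1/2$. Hence $\Psi'\le(\Psi-\alpha_1/2)_+$ on $\mathcal E$.

**Step 4: irregular states.** Sum (9), using $\sum_av_a'=n$, $\delta\le\beta$ and $1/\Lambda\le\beta$. On $\mathcal E$,

$$\Psi'-\Psi\le\sum_{a:\,v_a\le\Lambda}\big[(\bar\psi_a-1)_+-(\psi_a-1)_+\big]+(5\beta+\tau/v_0)n .$$

Each term of the sum is nonpositive by Lemma 1(a).

Suppose $\tau\le\beta v_0$. More than $n/2$ samples have $\psi_a>2$. At most $n/8$ have $v_a>\Lambda$, and at most $n/8$ have $\bar v_a>8$. So at least $n/4$ terms are at most $-\alpha_0/9$, and the sum is at most $-8\beta n$.

Suppose $\tau>\beta v_0$. By Lemma 1(c), at least half of the samples have $v_a\le v_0$. By Lemma 1(b) and (8), each of their terms is at most $1+\bar v_a/v_0-(4+4/v_0)$. The sum is therefore at most $-n-n/v_0$, while $\tau\le1$.

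In both cases, $\Psi'\le\Psi-2\beta n$. This proves the first assertion.

**Step 5: atypical layers.** In every case, $\psi_a'-\psi_a\le Z_a+v_a'/v_0$, so $\Psi'\le\Psi+Cn+\sum_aZ_a$. Cauchy–Schwarz and Lemma 3 give

$$\mathbb E\big[e^{\Psi'}\mathbf 1_{\mathcal E^c}\big]\le e^{\Psi}e^{Cn-cd/2}\le(U+1)e^{-cd/4}$$

for large $K$. On $\mathcal E$ we have $U'\le e^{-\alpha}U$. Adding the two bounds and adjusting the constants proves the second assertion. ∎

## C Proof of the local drift

Let $G\in\mathcal S$ and $\varepsilon=0$. Then $c\le\bar v_a\le K_1$, $\nu(v_a)\ge c$ and $\eta_a\ge1/e$. By (3), there is $\alpha\in(0,1/2)$ such that

$$\bar v_a-\bar r_a\le(1-2\alpha)^2\rho_a^2\,\bar v_a.\tag{10}$$

Let $\mathcal E_0$ be the event that $G'\in\mathcal S$ and $v_a'\ge(1-\alpha)\bar v_a$ for all $a$. When $n^7<d$, we also require $\|G'-\bar G\|\le\lambda_{\min}(\bar G)/2$.

We first check that $\mathbb P(\mathcal E_0^c)\le C/d$. The first two requirements follow from Proposition 2, Lemma 2 and Bernstein's inequality. For the third, the correlation matrix of $\bar G$ has divergence $J=\sum_a(1/\eta_a(\bar G)-1)\le eP(G)$. Every eigenvalue of a state satisfies $1/\lambda\le2+J$, so

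$$\|\bar G^{-1}\|\le C(1+P(G))\le Cn.\tag{11}$$

The entries of $xx^\top$ are bounded by $n$. By Hoeffding's inequality, the third requirement fails with probability at most $2n^2e^{-cd/n^6}\le C/d$.

Since $P,D\le Cn$ on $\mathcal S$, it suffices to prove Proposition 3 with the indicator of $\mathcal E_0$. Write $\|f\|_*=(\mathbb E[f^2\mathbf 1_{\mathcal E_0}])^{1/2}$.

### C.1 Correlations

Define $h$ and $\zeta$ as in Lemma 4, now with $w=1/s$. Let $\Pi_a$ project onto the span of the normalized columns $(x_{ib})_i$ with $b\ne a$. Then $d\,v_a'\rho_a'^2=\|\Pi_a(x_{ia})_i\|^2$. Since $x_a=\sqrt w\,h+\sqrt w\,\zeta$,

$$\rho_a'\sqrt{v_a'}\le\Big(\frac1d\sum_iw_ih_i^2\Big)^{1/2}+\Xi_a,\qquad \Xi_a^2=\frac1d\big\|\Pi_a(\sqrt{w_i}\zeta_i)_i\big\|^2 .$$

We have $\mathbb E[wh^2]=\bar v_a-\bar r_a$. Hence (10) gives

$$\|\rho_a'\|_*\le(1-\alpha)\rho_a+C\|\Xi_a\|_*.\tag{12}$$

*Case $n^7\ge d$.* Here $n>n_0$ if $K$ is large. Since $w_i\ge B^{-2}$,

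$$d\,\Xi_a^2=\sup_{z\in L_a\setminus\{0\}}\frac{(\sum_iw_i\zeta_iz_i)^2}{\sum_iw_iz_i^2}\le B^2\big\|\operatorname{Proj}_{L_a}(w_i\zeta_i)_i\big\|^2 .$$

Given the other columns of $g$, the $w_i\zeta_i$ are independent and centered. They are bounded by $2B\omega_i$, where $\omega_i=n/\|Y_{i,-a}\|^2$. Thus $\mathbb E\Xi_a^2\le C(n/d)\,\mathbb E\max_i\omega_i^2$. By Lemma 2,

$$\mathbb P\big(\max_i\omega_i>t\big)\le n^7(C/t)^{n/6}\le(C'/t)^{n/6}.$$

Hence $\mathbb E\Xi_a^2\le Cn/d$.

*Case $n^7<d$.* Let $G'_{-a}$ be $G'$ with row and column $a$ removed. Then $\Xi_a^2=m^\top(G'_{-a})^{-1}m$, where $m=\frac1d\sum_iw_i\zeta_iY_{i,-a}$. The summands are centered and $w\|Y\|^2=n$, so $\mathbb E\|m\|^2\le n\bar r_a/d$. By (11),

$$\|\Xi_a\|_*^2\le C\frac nd\,(1+P(G)).$$

Apply Minkowski's inequality to (12) over $a$. In the second case, the extra term $C(n/\sqrt d)\sqrt{P(G)}$ is at most $\frac\alpha2\sqrt{P(G)}$ for large $K$. In both cases,

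$$\big\|\sqrt{P(G')}\big\|_*\le(1-\alpha/2)\sqrt{P(G)}+Cn/\sqrt d .$$

Squaring and using Young's inequality proves the first bound.

### C.2 Norms

Fix $a\ne b$ with $\theta=v_a/v_b\ge1$. On $\mathcal S$ we have $\theta\le C$.

**Step 1: independent samples.** Suppose that $g_a$, $g_b$ and the vector of remaining coordinates are independent. For independent standard normals $z_1,z_2$, put

$$p_j=\phi(\sqrt{v_a}z_j)^2,\qquad q_j=\phi(\sqrt{v_b}z_j)^2,\qquad S=\sum_{k\ne a,b}Y_k^2 .$$

Let $D_1=p_1+q_2+S$ and $D_2=p_2+q_1+S$. Then

$$\bar v_a=\frac n2\,\mathbb E\Big[\frac{p_1}{D_1}+\frac{p_2}{D_2}\Big],\qquad \bar v_b=\frac n2\,\mathbb E\Big[\frac{q_2}{D_1}+\frac{q_1}{D_2}\Big].$$

Monotonicity and concavity give $q_j\le p_j\le\theta q_j$. In particular, $p_1/D_1\ge q_1/D_2$ and $p_2/D_2\ge q_2/D_1$, so $\bar v_a\ge\bar v_b$.

Moreover, $\theta\bar v_b-\bar v_a=\frac n2\mathbb E[N/(D_1D_2)]$, where

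$$N=(\theta-1)(p_1q_1+p_2q_2)+2\theta q_1q_2-2p_1p_2+S\sum_j(\theta q_j-p_j).$$

Let $\mu=\sqrt{p_1p_2/(q_1q_2)}\le\theta$. The arithmetic–geometric mean inequality gives

$$N\ge2q_1q_2(\theta-\mu)(\mu+1)+S\sum_j(\theta q_j-p_j)\ge0 .$$

Since $t\phi'(t)\le2(\phi(t)-\phi(t/2))\to0$, we have $t\phi'(t)/\phi(t)\le1/2$ for large $t$. So when $z_1,z_2$ both exceed a suitable constant, $c\le q_j\le p_j\le\sqrt\theta\,q_j$. This event has probability at least $c$, and on it $N\ge c(\theta-1)(1+S)$.

Also $D_1D_2\le Cn(1+S)$. Hence $\theta\bar v_b-\bar v_a\ge c(\theta-1)$. As $\theta$ and $\bar v_b$ are bounded,

$$0\le\log(\bar v_a/\bar v_b)\le(1-\alpha)\log\theta .$$

**Step 2: correlated samples.** Let $\tilde G$ be $G$ with the off-diagonal entries in rows and columns $a,b$ set to zero. This keeps every $v_k$ and decreases no $r_k$, so $\tilde G\in\mathcal S$. The chain rule for mutual information gives

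$$\mathrm{KL}\big(\mathcal N(0,G)\,\|\,\mathcal N(0,\tilde G)\big)\le\tfrac12\log\frac1{\eta_a}+\tfrac12\log\frac1{\eta_b}\le C(\rho_a^2+\rho_b^2).$$

For densities $p,q$, Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ give

$$(\mathbb E_pf-\mathbb E_qf)^2\le2\,\mathrm{KL}(p\|q)\,(\mathbb E_pf^2+\mathbb E_qf^2).$$

Take $f=x_a^2$ and $f=x_b^2$, whose second moments are bounded by Lemma 2. Passing from $G$ to $\tilde G$ thus changes $\bar v_a$ and $\bar v_b$ by at most $C(\rho_a+\rho_b)$.

**Step 3: sampling.** Lemma 2 also gives $\operatorname{Var}(v_a')\le C/d$. All the squared norms involved are bounded below on $\mathcal E_0$, so

$$\Big\|\log\frac{v_a'}{v_b'}\Big\|_*\le(1-\alpha)\Big|\log\frac{v_a}{v_b}\Big|+C(\rho_a+\rho_b)+\frac C{\sqrt d}.$$

Square, apply Young's inequality, sum over $a,b$ and divide by $n$. This proves the second bound. ∎

## D Proofs of the consequences

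**Proof of Corollary 1.** Every eigenvalue satisfies $\lambda\le2+J$. Hence $\|G-I\|_F^2\le(2+J)J$ and $V\le(J+\sqrt{2J})/n$, which gives part 1. Each eigenvalue outside $[1/2,2]$ contributes at least $1/2$ to $J$, which gives part 2.

For part 3, $W_\ell H_\ell$ has the law of $\Gamma G_\ell^{1/2}$ with $\Gamma$ independent of $G_\ell$. Coupling it with $\Gamma$ costs $d\,\mathbb E\sum_j(\sqrt{\lambda_j}-1)^2\le d\,\mathbb EJ(G_\ell)$. ∎

**Proof of Corollary 2.** We use Harris' theorem in the following form (Hairer, 2010; Hairer and Mattingly, 2011). Suppose a Markov kernel $\mathcal P$ and a function $F\ge0$ satisfy $\mathcal PF\le(1-\alpha)F+b$. Suppose also that for each $R$ there is $a_R>0$ such that

$$d_{\rm TV}\big(\mathcal P(G,\cdot),\mathcal P(\tilde G,\cdot)\big)\le1-a_R\qquad\text{whenever }F(G)+F(\tilde G)\le R.$$

Then there is a unique invariant law $\pi$, and $d_{\rm TV}(\mathcal P^\ell(G,\cdot),\pi)\le C(1+F(G))q^\ell$. The constants $C$ and $q<1$ depend only on $\alpha$, $b$ and $(a_R)$.

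Take $F=d\,\mathcal V$, so that (4) gives $b=Cn^2$. If $F(G)\le R$, then $J(G)\le CR/d$. It follows that $\|G^{-1}\|\le2+CR$ and $\|G-I\|_F^2\le nJ(G)\le CnR/d$. For two such states,

$$\mathrm{KL}\big(\mathcal N(0,G)^{\otimes d}\,\|\,\mathcal N(0,\tilde G)^{\otimes d}\big)\le\frac d2\|G^{-1}\|\,\|\tilde G^{-1}\|\,\|G-\tilde G\|_F^2\le C_{n,R}.$$

The next state is a function of these $d$ Gaussian rows. The Bretagnolle–Huber inequality $d_{\rm TV}\le1-\frac12e^{-\mathrm{KL}}$ therefore gives an $a_R$ independent of $d$. The convergence bound follows from $F(G_0)\le Cdn\,e^{\Psi(G_0)}$.

The chain commutes with signed permutations of the samples. By uniqueness, $\pi$ is invariant under them, so its mean is $I$. ∎

**Proof of Proposition 4.** Apply Lemma 3 with $T=t=1$ and $k=\lceil d/(4\sqrt n)\rceil\ge2n$. Since $v_a\le n$, each row has $|g_{ia}|\le1$ with probability at least $1/(2\sqrt n)$. Hence, except with probability $e^{-cd/\sqrt n}$, a layer satisfies both the event $\mathcal E$ of Appendix B.3 and $\psi_a'\le\psi_a+C\log n$ for all $a$. Suppose the first $\ell_1$ layers do so.

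No step then increases $\Psi$, and each irregular step lowers it by at least $2\beta n$. So there are at most $N=(2+\log\kappa)/(2\beta)$ irregular steps. After a regular step, all $v_a\le\Lambda$. At most $2N+1$ steps therefore start from a state that is irregular or has some $v_a>\Lambda$.

Each of those steps raises $\max_a(\psi_a-1)_+$ by at most $C\log n$. Every other step lowers it by $\alpha_1/2$ or ends in $\mathcal S$. Its initial value is at most $\log(n\kappa)$, so $\mathcal S$ is reached within $C(1+\log\kappa)\log n$ steps. ∎
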